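# Sharp dependence of the Nitsche-XFEM error on contrast and penalty for convex interfaces in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical linear Nitsche-XFEM uses area weights and a penalty $\gamma/h$, with $\gamma$ proportional to the larger diffusion coefficient. We determine how its error depends jointly on $h$ and $\gamma$. We consider uniform triangulations of a square, exact integration, coefficients $1$ and $\rho\ge2$, and smooth closed convex interfaces whose curvature lies between two positive constants. The worst $L^2$ error over such interfaces and over unit $L^2$ data has the exact orders
$$\gamma^{1/2}h^2,\qquad h^{3/2},\qquad \gamma^{1/2}h^{13/6},\qquad \gamma h^3,\qquad h$$
in five ranges of $\gamma$, separated by $h^{-1}$, $h^{-4/3}$, $h^{-5/3}$ and $h^{-2}$. Outside the third range, every interface in the class attains the order. The same law holds for the variationally discretized control in a distributed control problem with fixed regularization and constant bounds of opposite signs. The law is governed by the lattice points close to the interface, which relieve locking. On quasi-uniform meshes whose vertices keep a distance of order $h$ from the interface, the exact order for the state equation is $\min\{\gamma^{1/2}h^2,h\}$, which is worse by a factor of up to $h^{-1/6}$.

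## 1. Introduction

Control problems for composite materials involve diffusion coefficients that may differ by several orders of magnitude. We study the model problem
$$\min\ \frac12\int_\Omega(y-y_d)^2\,dx+\frac\nu2\int_\Omega u^2\,dx\tag{1.1}$$
subject to
$$-\nabla\cdot(\alpha\nabla y)=f+u\ \text{ in }\Omega_1\cup\Omega_2,\qquad y=0\ \text{ on }\partial\Omega,\qquad [y]=0,\ \ [\alpha\partial_ny]=g\ \text{ on }\Gamma,\tag{1.2}$$
and
$$u_0\le u\le u_1\quad\text{a.e. in }\Omega.\tag{1.3}$$
Here $\Omega=(0,1)^2$, and $\Gamma$ is a closed convex curve that divides $\Omega$ into $\Omega_1$ and $\Omega_2$. Either subdomain may be the inner one. The coefficient equals $\alpha_1=1$ in $\Omega_1$ and $\alpha_2=\rho\ge2$ in $\Omega_2$. The unit normal $n$ points into $\Omega_2$, and $[v]=v|_{\Omega_1}-v|_{\Omega_2}$. We assume $f,y_d\in L^2(\Omega)$, $g\in H^{1/2}(\Gamma)$ and $\nu>0$. The bounds are constants with $-\infty\le u_0<0<u_1\le\infty$.

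Wang, Yang and Xie [18] discretized this problem by the Nitsche-XFEM of Hansbo and Hansbo [13] and the variational discretization of Hinze [14]. They proved second order convergence in $L^2$ for fixed coefficients. Their penalty is
$$\lambda=\widetilde C\max\{\alpha_1,\alpha_2\}\,h^{-1}=\gamma h^{-1},\qquad \gamma:=\widetilde C\rho .$$
In their Example 5.3, with $\rho=1000$ and $\widetilde C=5$, the reported orders for the control are $1.3$, $2.2$, $2.3$ and $2.6$. They pass through the predicted value $2$ and keep rising. In that experiment $\gamma$ is much larger than $h^{-1}$. This suggests asking what the error is as a function of both $h$ and $\gamma$.

Tracking the constants in the usual proof gives $O(\gamma^{1/2}h)$ in the energy norm and $O(\gamma h^2)$ in $L^2$. The lack of robustness is well known, and it has been addressed by changing the method. Coefficient-dependent weights were proposed in [2, 4], and Burman, Guzmán, Sánchez and Sarkis [7] proved contrast-independent estimates for a scheme with ghost penalties.

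Locking caused by stiff conditions on an unfitted curve is discussed in [6, 17], and upper bounds for the boundary penalty method are given in [5]. The closest work on large Nitsche penalties is that of de Prenter, Lehrenfeld and Massing [10]. They count the constraints imposed on cut elements and show by examples that sliver cuts with cut-dependent penalties cause large errors. Locking of the ghost penalty is studied in [8]. We know of no earlier two-sided estimate in $h$ and $\gamma$ for the method of [13].

In this paper we prove such an estimate on uniform meshes, with exact integration, for interfaces whose curvature lies between two positive constants. The worst $L^2$ error over these interfaces and over unit data has the exact order
$$\Psi(h,\gamma):=\begin{cases}
\gamma^{1/2}h^2, & \gamma\le h^{-1},\\
h^{3/2}, & h^{-1}\le\gamma\le h^{-4/3},\\
\gamma^{1/2}h^{13/6}, & h^{-4/3}\le\gamma\le h^{-5/3},\\
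\gamma h^3, & h^{-5/3}\le\gamma\le h^{-2},\\
h, & \gamma\ge h^{-2}.
\end{cases}\tag{1.4}$$
Under refinement with a large fixed $\gamma$, the worst-case error therefore passes through the orders $1,\ 3,\ 13/6,\ 3/2,\ 2$. Outside the third range, (1.4) is the exact order for each single interface. In the first range, the usual factors $\gamma^{1/2}$ and $\gamma$ improve to $\gamma^{1/4}$ and $\gamma^{1/2}$.

The mechanism is as follows. A large penalty forces the discrete jump of the normal derivative to be nearly constant along $\Gamma$. This jump can change cheaply only at a vertex $z$ close to $\Gamma$. The cut elements behave like resistors in series, with resistances $h^2/\operatorname{dist}(z,\Gamma)^2$. The error is thus tied to the lattice points near a convex curve.

We find such points by the classical device of rational approximation to the slope; see [15], and [3] for the square-root scale on circles. For the third range we construct curves that avoid lattice points. This is opposite in aim to the constructions of Jarník [16] and of Deshouillers and Ubis [11], whose curves contain many lattice points.

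Section 2 fixes the notation. Section 3 describes the method and reduces its error to a best approximation problem. Section 4 solves that problem and proves (1.4). Section 5 treats the control problem, and Section 6 concludes.

## 2. Notation and optimality conditions

We write $\|\cdot\|_{s,\Lambda}$ and $|\cdot|_{s,\Lambda}$ for the Sobolev norms and seminorms, and omit $\Lambda$ when $\Lambda=\Omega$. Gradients of discontinuous functions are taken separately in $\Omega_1$ and $\Omega_2$.

Fix $0<\kappa_0<\kappa_1$ and $d_0>0$. Let $\mathcal G$ be the class of $C^\infty$ closed convex curves $\Gamma\subset\Omega$ with curvature in $[\kappa_0,\kappa_1]$ and $\operatorname{dist}(\Gamma,\partial\Omega)\ge d_0$. We assume that some circle $\Gamma_0$ satisfies these inequalities strictly.

Let $d$ be the signed distance to $\Gamma$, with $\nabla d=n$ on $\Gamma$, and let $\pi$ be the closest point projection. In a neighbourhood of $\Gamma$ of fixed width, $\pi$ is well defined and $D^2d$ is bounded, uniformly over $\mathcal G$.

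The constants in $\lesssim$ and $\simeq$ depend only on $\kappa_0,\kappa_1,d_0$ and the mesh constants introduced below, and in Section 5 also on $\nu$. **They do not depend on $h$, $\rho$, $\widetilde C$ or $\Gamma\in\mathcal G$.** We always assume $h\le h_0$, where $h_0$ has the same dependence.

Put
$$X:=H^1_0(\Omega)\cap H^2(\Omega_1\cup\Omega_2),\qquad M(y)^2:=\sum_{i=1}^2\alpha_i\|\nabla y\|_{1,\Omega_i}^2 .$$
Let $S(f,g)$ be the solution of (1.2) with $u=0$, and write $Sf:=S(f,0)$. The optimal triple $(y,p,u)$ of (1.1)–(1.3) is characterized by
$$y=S(f+u,g),\qquad p=S(y-y_d),\qquad (p+\nu u,v-u)\ge0\quad\forall v\in U_{ad},\tag{2.1}$$
where $u\in U_{ad}$ and $U_{ad}$ is the set defined by (1.3).

The next estimate is standard (cf. [9]). We recall the argument because its uniformity is needed.

**Lemma 2.1.** *The function $y=S(f,g)$ belongs to $X$, and $M(y)\lesssim\|f\|_0+\|g\|_{1/2,\Gamma}$.*

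*Proof.* By the trace theorem [12], there is $G\in H^2(\Omega_1)\cap H_0^1(\Omega_1)$ with $\partial_nG=g$ on $\Gamma$ and $\|G\|_{2,\Omega_1}\lesssim\|g\|_{1/2,\Gamma}$. Subtracting its zero extension reduces the claim to $g=0$. Then $\|\alpha^{1/2}\nabla y\|_0\lesssim\|f\|_0$.

Write $\Gamma$ locally as $x_2=F(x_1)$ and flatten it by $x_2\mapsto x_2-F(x_1)$. The coefficient becomes $\alpha(x_2)A(x_1)$, where $A$ is uniformly elliptic and uniformly Lipschitz. Difference quotients in $x_1$ commute with $\alpha$. They give a local bound for $\|\alpha^{1/2}\nabla\partial_1y\|_0$ by $C(\|\alpha^{1/2}\nabla y\|_0+\|f\|_0)$.

The equation $-\Delta y=f/\alpha_i$ bounds the remaining second derivative. Away from $\Gamma$, apply interior regularity and regularity on convex domains [12] to the same equation. ∎

For $y\in X$, let $y_i\in H^2(\Omega)$ be an extension of $y|_{\Omega_i}$ with $\|\nabla y_i\|_1\lesssim\|\nabla y\|_{1,\Omega_i}$. It is obtained by subtracting the mean, extending, and adding the mean back.

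We also use the following consequence of the Bramble–Hilbert lemma and the trace inequality. If $B\subset\Omega$ is a disc of radius $3h$ and $w\in H^2(B)$, there is an affine function $l$ with
$$\|w-l\|_{L^\infty(B)}+\|\nabla(w-l)\|_{0,B}+h^{1/2}\|\nabla(w-l)\|_{0,\Gamma\cap B}\lesssim h|w|_{2,B}.\tag{2.2}$$

## 3. Nitsche-XFEM for state and co-state equations

### 3.1. Extended finite element space and formulation

A conforming triangulation of $\Omega$ is called *quasi-uniform* if its triangles have diameter at most $2h$ and inradius at least a fixed multiple of $h$. It is called *uniform* if $1/h$ is an integer and it arises by cutting each square of the grid $h\mathbb Z^2$ along either diagonal. Unless stated otherwise, the mesh is only assumed to be quasi-uniform.

Let $V_h^P\subset H^1_0(\Omega)$ be the linear finite element space. Let $\varphi_z$ be the hat function of the vertex $z$, and let $I_h$ be nodal interpolation. The extended space is
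$$V_h:=\{v:\ v|_{\Omega_i}=v_i|_{\Omega_i}\text{ for some }v_1,v_2\in V_h^P\}.$$
Let $\Theta_\Gamma$ be the set of vertices of the open triangles that meet $\Gamma$. On such a triangle $T$, set
$$k_i=\frac{|T\cap\Omega_i|}{|T|},\qquad \{\phi\}=k_1\phi|_{\Omega_1}+k_2\phi|_{\Omega_2}.$$
The bilinear form is
$$a_h(w,v):=(\alpha\nabla w,\nabla v)-(\{\alpha\partial_nw\},[v])_\Gamma-(\{\alpha\partial_nv\},[w])_\Gamma+\lambda([w],[v])_\Gamma .$$
All integrals are exact. We assume $\widetilde C\ge C_0$, where $C_0\geq1$ is a fixed upper bound for $4h|\Gamma\cap T|/|T|$. Such a bound exists because, by convexity, $|\Gamma\cap T|$ is at most the perimeter of $T$.

The approximation $y^h=S_h(f,g)\in V_h$ of $y=S(f,g)$ is defined by
$$a_h(y^h,v)=(f,v)+(g,k_2v_1+k_1v_2)_\Gamma\qquad\forall v\in V_h.\tag{3.1}$$
Integration by parts shows that $y$ satisfies the same identity for all $v\in X+V_h$. We write $S_hf:=S_h(f,0)$. The symbol $\|S-S_h\|$ denotes the operator norm of $f\mapsto Sf-S_hf$ in $L^2(\Omega)$.

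**Remark 3.1.** In [18], vertices that lie exactly on $\Gamma$ are not enriched. All our results also hold for that smaller space. The approximants constructed below satisfy $v_1=v_2$ at such vertices, and lower bounds for best approximation pass to subspaces.

### 3.2. Reduction to best approximation

Define
$$\|v\|_E^2:=\|\alpha^{1/2}\nabla v\|_0^2+\lambda\|[v]\|_{0,\Gamma}^2,\qquad \mathcal A(y):=\inf_{v\in V_h}\|y-v\|_E .$$

**Lemma 3.1.** *Let $y,y'\in X$ and $v,v'\in V_h$, and put $e=y-v$, $e'=y'-v'$. Then*
$$a_h(v,v)\ge\tfrac12\|v\|_E^2,\qquad a_h(e,e)\ge\tfrac14\|e\|_E^2-Ch^2M(y)^2,\tag{3.2}$$
$$|a_h(e,e')|\lesssim\big(\|e\|_E+hM(y)\big)\big(\|e'\|_E+hM(y')\big).\tag{3.3}$$

*Proof.* Suppose that $\phi$ is affine on each part $T\cap\Omega_i$ of a cut triangle. Jensen's inequality gives, as in [13],
$$|\{\alpha\partial_n\phi\}|^2\le\rho\sum_ik_i\alpha_i|\nabla\phi_i|^2=\rho|T|^{-1}\|\alpha^{1/2}\nabla\phi\|_{0,T}^2.$$
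Hence $\lambda^{-1/2}\|\{\alpha\partial_n\phi\}\|_{0,\Gamma\cap T}\le\frac12\|\alpha^{1/2}\nabla\phi\|_{0,T}$.

Apply this with $\phi_i=l_i-v_i$, where $l_i$ is given by (2.2) for $y_i$ on a disc containing $T$. Estimate $y_i-l_i$ by (2.2) and sum over $T$. The result is
$$\lambda^{-1/2}\|\{\alpha\partial_ne\}\|_{0,\Gamma}\le\tfrac12\|\alpha^{1/2}\nabla e\|_0+ChM(y).$$
All three assertions now follow from the Cauchy–Schwarz and Young inequalities. ∎

**Lemma 3.2.** *Let $\eta>0$.*

*(a) Suppose that $\eta\ge h^2$ and $\mathcal A(y)^2\lesssim\eta M(y)^2$ for all $y\in X$. Then $y=S(f,g)$ and $y^h=S_h(f,g)$ satisfy*
$$\|y-y^h\|_0+\eta^{1/2}\|y-y^h\|_E\lesssim\eta\,(\|f\|_0+\|g\|_{1/2,\Gamma}).$$

*(b) For every $f\in L^2(\Omega)$,*
$$\|f\|_0\,\|Sf-S_hf\|_0\ge\tfrac14\mathcal A(Sf)^2-Ch^2\|f\|_0^2 .$$

*(c) If $\mathcal A(Sf)^2\gtrsim\eta$ for some $f$ with $\|f\|_0\lesssim1$, then $\|S-S_h\|\gtrsim\eta$.*

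*Proof.* (a) Put $e=y-y^h$. Galerkin orthogonality and Lemma 3.1 give
$$\|e\|_E\lesssim\mathcal A(y)+hM(y)\lesssim\eta^{1/2}M(y).$$
Moreover, $\|e\|_0^2=a_h(Se,e)=a_h(Se-S_he,e)\lesssim\eta M(Se)M(y)$. Lemma 2.1 completes the proof.

(b) For $e=Sf-S_hf$ we have $(f,e)=a_h(Sf,e)=a_h(e,e)$. Apply (3.2) and Lemma 2.1.

(c) Take $y\in C_c^\infty(\Omega_1)$ equal to $|x|^2$ on a disc of fixed radius. Its $L^2$ distance from $V_h$ is $\gtrsim h^2$, so $\|S-S_h\|\gtrsim h^2$. By (b), $\eta\lesssim\|S-S_h\|+h^2\lesssim\|S-S_h\|$. ∎

## 4. Sharp error estimates

### 4.1. Upper bounds

Fix $y\in X$ and write $M=M(y)$. Put $\sigma:=[\partial_ny]$, so that $\|\sigma\|_{1/2,\Gamma}\lesssim M$. For $z\in\Theta_\Gamma$, let $\Gamma_z$ be the arc of length $h$ centred at $\pi z$, and let $\sigma_z$ be the mean of $\sigma$ over $\Gamma_z$. These arcs have bounded overlap.

For a function $q$ on $\Gamma$, define
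$$W_q:=\sum_{z\in\Theta_\Gamma}d(z)\,q(\pi z)\,\varphi_z .$$

**Lemma 4.1.** *For every $q$,*
$$\mathcal A(y)^2\lesssim h^2M^2+h^2\sum_{z\in\Theta_\Gamma}|\sigma_z-q(\pi z)|^2+\lambda\|W_q\|_{0,\Gamma}^2 .$$

*Proof.* Let $w=y_1-y_2$. Then $w=0$ and $\nabla w=\sigma n$ on $\Gamma$. For $z\in\Theta_\Gamma$, take $l$ from (2.2) on $B=B(z,3h)$. Since $w(\pi z)=0$,
$$w(z)=d(z)\,\nabla l\cdot n(\pi z)+O(h|w|_{2,B}).$$
By (2.2), $\nabla l$ differs from the mean of $\sigma n$ over $\Gamma_z$ by $O(|w|_{2,B})$. The normal varies by $O(h)$ on $\Gamma_z$. Therefore
$$|w(z)-d(z)\sigma_z|\lesssim h|w|_{2,B}+h^{3/2}\|\sigma\|_{0,\Gamma_z}.$$
The squares of the right-hand sides sum to $O(h^2M^2)$.

Define $v\in V_h$ by
$$v=I_hy_2\ \text{ in }\Omega_2,\qquad v=I_hy_1+\sum_{z\in\Theta_\Gamma}\big(d(z)q(\pi z)-w(z)\big)\varphi_z\ \text{ in }\Omega_1 .$$
Then $[v]=W_q$. The correction acts only where $\alpha=1$, and $\|\nabla\sum c_z\varphi_z\|_0^2\lesssim\sum c_z^2$. The interpolation estimate and $|d(z)|\le2h$ give the claim. ∎

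A set $Z$ of vertices is called *separated* if $|d(z)|\le2h$ for $z\in Z$ and the points $\pi z$ have mutual arc distances at least $10h$. The next lemma shows that, on a uniform mesh, $q$ can jump cheaply at a vertex close to $\Gamma$.

**Lemma 4.2.** *Let $Z$ be separated. Let $q$ be a one-sidedly continuous step function whose only jumps are $s_z$ at $\pi z$, $z\in Z$. Then*
$$\|W_q\|_{0,\Gamma}^2\lesssim h^4\|q\|_{0,\Gamma}^2+h^3\sum_{z\in Z}s_z^2\delta_z^2.\tag{4.1}$$
*This holds with $\delta_z=1$ on every quasi-uniform mesh, and with $\delta_z=h+|d(z)|/h$ on a uniform mesh.*

*Proof.* Let $x\in\Gamma$. The vertices with $\varphi_z(x)\ne0$ project to within arc distance $3h$ of $x$. If this arc contains no jump, then $W_q(x)=q(x)I_hd(x)$, and $|I_hd(x)|\lesssim h^2$.

Otherwise the arc contains exactly one jump point $\pi z_0$. Let $\tau$ be a unit tangent there. For $z$ near $z_0$, the sign of $(z-z_0)\cdot\tau$ determines on which side of $\pi z_0$ the point $\pi z$ lies. With a suitable orientation of $\tau$, it follows that
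$$W_q(x)=q(x)I_hd(x)\pm s_{z_0}I_h(dH)(x).$$
Here $H$ takes values in $\{0,1\}$, equals $1$ where $(z-z_0)\cdot\tau>0$, and equals $0$ where $(z-z_0)\cdot\tau<0$. The points $x$ associated with $z_0$ form an arc of length $6h$. It therefore suffices to show $|I_h(dH)(x)|\lesssim h\delta_{z_0}$. For $\delta_{z_0}=1$ this is obvious.

Now let the mesh be uniform, and put $l(\xi)=(\xi-z_0)\cdot n(\pi z_0)$. We claim that
$$I_h(lH)=0\quad\text{on the line }\{l=0\}.\tag{4.2}$$
Let $\xi=z_0+t\tau$, and let $z\ne z_0$ be a vertex with $\varphi_z(\xi)>0$. Each coordinate of $\xi-z$ has modulus less than $h$. Each nonzero coordinate of $z-z_0$ has modulus at least $h$, so the corresponding coordinate of $\xi-z_0$ has the same sign. Thus $(z-z_0)\cdot(\xi-z_0)>0$.

Hence $H(z)=1$ for all such $z$ if $t>0$, and $H(z)=0$ for all such $z$ if $t<0$. As $l(z_0)=0$, the value $I_h(lH)(\xi)$ is either $I_hl(\xi)=0$ or $0$. This proves (4.2).

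Within distance $O(h)$ of $z_0$ we have $|\nabla I_h(lH)|\lesssim1$ and $|d-l|\lesssim|d(z_0)|+h^2=h\delta_{z_0}$. In particular, $x$ is within $O(h\delta_{z_0})$ of the line $\{l=0\}$. By (4.2), $|I_h(lH)(x)|\lesssim h\delta_{z_0}$. The same bound holds for $I_h((d-l)H)(x)$. ∎

**Lemma 4.3.** *Let $\Gamma$ be divided into at least three consecutive arcs $J_j$ with lengths in $[\ell,2\ell]$, where $\ell\ge h$. Let $Z$ be separated, let $\delta_z$ be as in Lemma 4.2, and suppose that*
$$\sum_{z\in Z,\ \pi z\in J_j}\delta_z^{-2}\ge R\qquad\text{for all }j.$$
*Then $\mathcal A(y)^2\lesssim(h\ell+\gamma h^2/R+\gamma h^3)M^2$.*

*Proof.* Let $\bar\sigma_j$ be the mean of $\sigma$ on $J_j$. Put $J_j^*=J_{j-1}\cup J_j\cup J_{j+1}$ and $\omega_j=|\sigma|_{1/2,J_j^*}$. The double integral defining this seminorm gives
$$\|\sigma-\bar\sigma_j\|_{0,J_j^*}^2\lesssim\ell\omega_j^2,\qquad|\bar\sigma_j-\bar\sigma_{j-1}|\lesssim\omega_j,\qquad\sum_j\omega_j^2\lesssim M^2 .$$
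On $J_j$, let $q$ pass monotonically from $\bar\sigma_{j-1}$ to $\bar\sigma_j$, with jumps at the points $\pi z$ proportional to $\delta_z^{-2}$. Then
$$\sum_{z\in Z,\ \pi z\in J_j}s_z^2\delta_z^2\le|\bar\sigma_j-\bar\sigma_{j-1}|^2/R,\qquad\|q\|_{0,\Gamma}\lesssim\|\sigma\|_{0,\Gamma}.$$
By (4.1), $\lambda\|W_q\|_{0,\Gamma}^2\lesssim(\gamma h^3+\gamma h^2/R)M^2$.

If $z\in\Theta_\Gamma$ and $\pi z\in J_j$, then
$$|\sigma_z-q(\pi z)|^2\lesssim h^{-1}\|\sigma-\bar\sigma_j\|^2_{0,\Gamma_z}+\omega_j^2 .$$
There are $O(\ell/h)$ such vertices, so these terms sum to $O(\omega_j^2\ell/h)$. Now apply Lemma 4.1. ∎

It remains to find vertices close to $\Gamma$. By *grid units* we mean the coordinates $x/h$, in which the vertices of a uniform mesh are integer points.

**Lemma 4.4.** *Let the mesh be uniform. For every $P\in\Gamma$ there are a number $L\in[h^{-1/3},h^{-1/2}]$ and a vertex $z$ such that*
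$$|z-P|\lesssim Lh,\qquad|d(z)|\lesssim h/L .$$

*Proof.* Use grid units and exchange the coordinates if necessary. Near $P$ the curve is then a graph of a function $F$ on $|t-t_0|\le c/h$, where $t_0$ corresponds to $P$, $|F'|\le2$ and $|F''|\simeq h$.

By Dirichlet's theorem there are coprime integers $a,b$ with
$$1\le b\le h^{-1/3},\qquad\mu:=|bF'(t_0)-a|\le h^{1/3}.$$
Put $L=\min\{\mu^{-1},(bh)^{-1/2}\}$. Then $b\le h^{-1/3}\le L\le h^{-1/2}$.

Let $G(t)=bF(t)-at$, and let $A$ be a large constant. In one of the two directions from $t_0$, the linear term and the remainder in Taylor's formula have the same sign. In that direction,
$$|G(t_0\pm AL)-G(t_0)|\ge A\mu L+cA^2bhL^2\ge1,$$
because $\mu L=1$ or $bhL^2=1$. Hence $G(t_1)$ is an integer for some $t_1$ with $|t_1-t_0|\le AL$.

Since $a$ and $b$ are coprime, there are integers $i,j$ with $bj-ai=G(t_1)$ and $|i-t_1|\le b$. Between $i$ and $t_1$ we have $|G'|\lesssim\mu+bhL\lesssim1/L$. Therefore
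$$|F(i)-j|=|G(i)-G(t_1)|/b\lesssim1/L .$$
Take $z=(i,j)h$. ∎

**Lemma 4.5.** *On a quasi-uniform mesh, $\mathcal A(y)^2\lesssim\min\{\gamma^{1/2}h^2,h\}M^2$. On a uniform mesh, $\mathcal A(y)^2\lesssim\Psi(h,\gamma)M^2$.*

*Proof.* Lemma 4.1 with $q=0$ gives the bound $hM^2$.

Next let $\ell=A\gamma^{1/2}h$, with $A$ a large constant. If $\ell>|\Gamma|/3$, then $\gamma^{1/2}h^2\gtrsim h$ and the first assertion is proved. Otherwise divide $\Gamma$ as in Lemma 4.3. Every point of $\Gamma$ is within $2h$ of a vertex, so we can choose a separated set with $\gtrsim\ell/h$ projections in each $J_j$. With $\delta_z=1$ we have $R\gtrsim\ell/h$. Lemma 4.3 then gives the bound $\gamma^{1/2}h^2M^2$.

For the second assertion it remains to treat $h^{-1}\le\gamma\le h^{-2}$. Divide $\Gamma$ with
$$\ell=A\max\{h^{1/2},\gamma^{1/2}h^{7/6}\}.$$
For $P$ in the middle third of $J_j$, take $L_P$ and $z_P$ from Lemma 4.4. Let $I_P$ be the arc of half-length $A'L_Ph$ centred at $P$. We choose the constant $A'$ so large that $\pi z_P$ lies in $I_P$ at distance at least $5h$ from its ends. If $A\ge3A'$, then $I_P\subset J_j$.

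The Vitali covering lemma selects disjoint arcs $I_P$ with $\sum L_Ph\gtrsim\ell$. The corresponding vertices, for all $j$ together, form a separated set. They satisfy $\delta_{z_P}\lesssim h+1/L_P\lesssim1/L_P$. Thus, in each $J_j$,
$$\sum\delta_{z_P}^{-2}\gtrsim\sum L_P^2\ge h^{-1/3}\sum L_P\gtrsim h^{-4/3}\ell .$$
Lemma 4.3 bounds $\mathcal A(y)^2$ by a constant times $M^2$ times
$$h\ell+\gamma h^{10/3}/\ell+\gamma h^3\lesssim h^{3/2}+\gamma^{1/2}h^{13/6}+\gamma h^3\simeq\Psi .\qquad∎$$

### 4.2. Lower bounds

Fix $c_*>0$. Constants in this subsection may depend on it. A point $P\in\Gamma$ is *central* if the disc $B(P,c_*h)$ lies in a triangle. An arc $J\subset\Gamma$ is *regular* if each of its subarcs of length $10h$ contains a central point. The *resistance* of $J$ is
$$\mathcal R(J):=\sum_{z:\ \operatorname{dist}(z,J)\le2h}\frac{h^2}{d(z)^2}\in(0,\infty],$$
where the sum runs over vertices.

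**Lemma 4.6.** *Let $K\subset\Gamma$ be an arc of length $\simeq h$, and let $P\in K$. Let $w$ be affine and put $q=\nabla w\cdot n(P)$. Then*
$$h^2|q|+\sup_{|x-P|\le2h}|w(x)-q\,d(x)|\lesssim h^{-1/2}\|w\|_{0,K}.$$

*Proof.* Use tangential and normal coordinates at $P$. The arc is the graph of a function $F$ over an interval of length $3s\simeq h$, with $F(0)=F'(0)=0$ and $|F''|\simeq1$. On the arc, $w$ equals $\phi(t)=a+bt+qF(t)$.

For $t$ in the first third of the interval,
$$|\phi(t)-2\phi(t+s)+\phi(t+2s)|\gtrsim|q|h^2 .$$
Integration gives $h^2|q|\lesssim h^{-1/2}\|w\|_{0,K}$. Since $|F|\lesssim h^2$, the same bound follows for $|a|+h|b|$. Finally, $d(x)=(x-P)\cdot n(P)+O(h^2)$. ∎

**Lemma 4.7.** *Let $P,P'$ be central points of an arc $J$ that lie in different triangles. Then every $w\in V_h^P$ satisfies*
$$|\partial_nw(P)-\partial_nw(P')|^2\lesssim h^{-3}\mathcal R(J)\|w\|_{0,\Gamma}^2 .$$

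*Proof.* The mesh edges cut $\Gamma$ into pieces. A line meets $\Gamma$ in at most two points, so each triangle contains boundedly many pieces.

By quasi-uniformity there is $c>0$ such that triangles at distance at most $ch$ share a vertex. An arc of length $ch$ meets boundedly many pieces. It therefore meets a piece of length at least $c_1h$, for a suitable constant $c_1\in(0,c_*]$. Call such pieces long. Consecutive long pieces lie in triangles with a common vertex.

Let $K_0,\dots,K_r$ be the long pieces along $J$ from $P$ to $P'$. Choose $P_j\in K_j$ with $P_0=P$ and $P_r=P'$, and put $q_j=\partial_nw(P_j)$. Let $z_j$ be a common vertex of the triangles containing $K_j$ and $K_{j+1}$. Since $w$ is continuous at $z_j$, Lemma 4.6 gives
$$|q_j-q_{j+1}|\,|d(z_j)|\lesssim h^{-1/2}\big(\|w\|_{0,K_j}+\|w\|_{0,K_{j+1}}\big).$$
Each vertex occurs boundedly often among the $z_j$. Divide by $|d(z_j)|$, sum over $j$, and use the Cauchy–Schwarz inequality. ∎

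**Lemma 4.8.** *There are constants $A_1,\ell_0>0$ with the following property. Let $J$ be a regular arc of length $\ell\in[A_1h,\ell_0]$. Then there is a smooth $f$, depending only on $\Gamma$ and $J$, such that $\|f\|_0\lesssim1$ and*
$$\mathcal A(Sf)^2\gtrsim\min\Big\{h\ell,\ \frac{\gamma h^2}{\mathcal R(J)}+\gamma h^3\ell\Big\}.\tag{4.3}$$

*Proof.* Let $P_0$ be the initial point of $J$. Take a cutoff function $\psi$ that equals $1$ on $B(P_0,\ell/4)$, is supported in $B(P_0,\ell/2)$, and satisfies $|D^k\psi|\lesssim\ell^{-k}$ for $k\le2$. For small $\ell_0$, it equals $1$ on the first quarter of $J$ and $0$ on the last quarter. Put
$$y=d\psi/\alpha,\qquad f=-\Delta(d\psi).$$
Then $y=Sf$. Since $|D^2(d\psi)|\lesssim1/\ell$, we have $\|f\|_0\lesssim1$. Moreover, $\sigma=[\partial_ny]=(1-1/\rho)\psi$, and $1-1/\rho\ge1/2$.

Let $v\in V_h$ and $w=v_1-v_2$. If $P\in T$ is central, then both parts of $T$ have area $\gtrsim h^2$. Comparing $\nabla v_i$ with $\nabla y$ on each part gives
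$$|\partial_nw(P)-\sigma(P)|\lesssim h^{-1}\|\nabla(y-v)\|_{0,T}+h/\ell .$$
Call $P$ bad if the left-hand side exceeds $1/8$, and good otherwise. For large $A_1$, every bad point satisfies $\|\nabla(y-v)\|_{0,T}^2\gtrsim h^2$.

Choose $\gtrsim\ell/h$ central points in each of the first and last quarters of $J$, all in different triangles. If at least half of the points in one of these quarters are bad, then $\|y-v\|_E^2\gtrsim h\ell$.

Otherwise there are $\gtrsim\ell/h$ points in the first quarter with $\partial_nw\ge3/8$, and there is a point in the last quarter with $\partial_nw\le1/8$. Lemma 4.6 at the former points gives $\|w\|_{0,\Gamma}^2\gtrsim h^4\ell$. Lemma 4.7 gives $\|w\|_{0,\Gamma}^2\gtrsim h^3/\mathcal R(J)$. Since $\|y-v\|_E^2\ge\gamma h^{-1}\|w\|_{0,\Gamma}^2$, (4.3) follows. ∎

On a uniform mesh we take $c_*=1/12$. Then any point of $\Gamma$ whose grid coordinates lie in
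$$(\mathbb Z+\tfrac18)\times(\mathbb Z+[\tfrac14,\tfrac34])\tag{4.4}$$
is central.

**Lemma 4.9.** *Let the mesh be uniform.*

*(a) Every arc that is the graph of a function with slope in $[1/4,1/2]$ is regular.*

*(b) Every $\Gamma\in\mathcal G$ contains an arc of length $\simeq h^{1/2}$ such that each subarc $J$ of length $\ell\ge h$ is regular and satisfies $\mathcal R(J)\lesssim\ell/h$.*

*Proof.* Use grid units and write the curve locally as the graph of $F$.

(a) The values $F(i+1/8)$, $i\in\mathbb Z$, increase in steps between $1/4$ and $1/2$. Among any three consecutive values, one lies in $\mathbb Z+[1/4,3/4]$. Now use (4.4).

(b) Let $t_0$ correspond to the lowest point of $\Gamma$, so that $F'(t_0)=0$ and $F''\simeq h$. For a suitable $C$, the function $F$ increases by at least $2$ on $[t_0,t_0+Ch^{-1/2}]$, and $|F'|\lesssim h^{1/2}$ there. Hence $F$ stays in one interval $j+[1/4,3/4]$, $j\in\mathbb Z$, on a $t$-interval of length $\simeq h^{-1/2}$.

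The corresponding arc is regular by (4.4). Since its slope is $O(h^{1/2})$, all vertices within $2h$ of it satisfy $|d(z)|\gtrsim h$. This gives the bound on $\mathcal R(J)$. ∎

The third range in (1.4) requires longer arcs of small resistance. We use the Lovász local lemma in the following form [1]. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ of the others. If $ep(D+1)\le1$, then with positive probability none of the events occurs.

**Lemma 4.10.** *Let the mesh be uniform, put $Q=h^{-1/3}$, and let $Q^{3/2}\le m\le Q^2$. Then some $\Gamma\in\mathcal G$ contains a regular arc $J$ of length $\simeq mh$ with $\mathcal R(J)\lesssim mQ$.*

*Proof.* Use grid units, and let $\langle s\rangle$ denote the distance from $s$ to $\mathbb Z$. Put $\beta=\sqrt2-1$. Near a suitable point, the circle $\Gamma_0$ is the graph of a function $F_0$ with
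$$F_0'(t_0)=\beta,\qquad F_0''\simeq Q^{-3}\quad\text{for }|t-t_0|\le cQ^3 .$$
Let $K=\lceil m/Q\rceil$. For $0\le r<K$, let $I_r$ be the set of integers in $[t_0+rQ,\,t_0+(r+1)Q)$, and put $I=\bigcup_rI_r$.

*Step 1: a vertical translation.* Let $F_\theta=F_0+\theta$, with $\theta$ uniformly distributed in $[0,1]$. Call $i\in I$ *near* if $\langle F_\theta(i)\rangle\le2/Q$. Let $N_r$ be the number of near integers in $I_r$. We claim that some $\theta$ satisfies
$$\sum_{i\in I\text{ not near}}\langle F_\theta(i)\rangle^{-2}\lesssim mQ,\qquad\sum_rN_r^2\lesssim m/Q.\tag{4.5}$$
By Markov's inequality it suffices to prove both bounds in expectation. For the first, each $i$ contributes at most $2\int_{2/Q}^\infty s^{-2}ds=Q$.

For the second, put $D_b(t)=F_0(t+b)-F_0(t)$. Each $i$ is near with probability $4/Q$. If $i$ and $i+b$ are both near, then $\langle D_b(i)\rangle\le4/Q$. Hence
$$\mathbb E\sum_rN_r^2\lesssim\frac1Q\Big(m+\sum_{1\le b\le Q}\#\{i\in I:\langle D_b(i)\rangle\le4/Q\}\Big).\tag{4.6}$$
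Since $D_b'\simeq bQ^{-3}$, a given pair of integers $(a,b)$ admits $O(Q^2/b)$ values of $i$ with $|D_b(i)-a|\le4/Q$. Also $|D_b(i)-b\beta|\lesssim bmQ^{-3}$. So if $B\le b<2B$, only pairs with
$$|a-b\beta|\lesssim\eta_B:=Q^{-1}+BmQ^{-3}$$
can occur.

The number $\beta$ is a quadratic irrational. The numbers $a-b\beta$ with $a\in\mathbb Z$ and $0\le b<2B$ therefore have mutual distances $\gtrsim1/B$, and $0$ is one of them. Thus only $O(B\eta_B)$ pairs with $B\le b<2B$ occur. Summing over dyadic $B\le Q$, we bound the sum over $b$ in (4.6) by a constant times
$$\sum_BQ^2\eta_B=\sum_B(Q+Bm/Q)\lesssim Q\log Q+m\lesssim m .$$
This proves (4.5). Fix such a $\theta$.

*Step 2: a local perturbation.* Choose $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\sum_{r\in\mathbb Z}\chi(s-r)=1$. Let $\xi_0,\dots,\xi_K$ be independent and uniformly distributed in $[-1,1]$. Set
$$F(t)=F_\theta(t)+\frac\varepsilon Q\sum_{r=0}^K\xi_r\,\chi\Big(\frac{t-t_0}Q-r\Big).$$
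Then
$$|F-F_\theta|\le\varepsilon/Q,\qquad|F'-F_0'|\lesssim\varepsilon Q^{-2},\qquad|F''-F_0''|\lesssim\varepsilon Q^{-3}.$$
Fix a sufficiently small constant $\varepsilon\in(0,1]$. Replace the graph of $F_\theta$ in the translated circle by that of $F$, and return to the original units. For every choice of the $\xi_r$, this gives a curve $\Gamma\in\mathcal G$. Its slope over $[t_0,t_0+KQ]$ lies in $[1/4,1/2]$.

For a near integer $i\in I_r$, let $j$ be the integer closest to $F_\theta(i)$, and put $X_i=Q(F(i)-j)$. Then $\langle F(i)\rangle=|X_i|/Q$. The variable $X_i$ depends only on $\xi_r$ and $\xi_{r+1}$. One of them has coefficient at least $\varepsilon/2$, so $X_i$ has density at most $1/\varepsilon$.

Let $E_r$ be the event
$$\sum_{i\in I_r\text{ near}}X_i^{-2}>1600\,N_r^2/\varepsilon^2 .$$
It is empty if $N_r=0$. Otherwise put $s=\varepsilon/(40N_r)$. The probability that $|X_i|<s$ for some near $i\in I_r$ is at most $2sN_r/\varepsilon=1/20$. Moreover,
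$$\mathbb E\sum_{i\in I_r\text{ near}}X_i^{-2}\,\mathbf 1_{\{|X_i|\ge s\}}\le\frac{2N_r}{\varepsilon s}=\frac{80N_r^2}{\varepsilon^2}.$$
Markov's inequality now gives $\mathbb P(E_r)\le1/10$.

The event $E_r$ is mutually independent of all the others except $E_{r-1}$ and $E_{r+1}$. Since $3e/10<1$, the local lemma provides a choice of the $\xi_r$ for which no $E_r$ occurs.

*Step 3: the resistance.* If $i$ is not near, then $\langle F(i)\rangle\ge\frac12\langle F_\theta(i)\rangle$. By Step 2 and (4.5),
$$\sum_{i\in I}\langle F(i)\rangle^{-2}\lesssim Q^2\sum_rN_r^2+mQ\lesssim mQ .$$
Let $J$ be the arc over the middle half of $[t_0,t_0+KQ]$. It is regular by Lemma 4.9(a). A vertex $z=(i,j)h$ within $2h$ of $J$ has $i\in I$ and $|d(z)|\gtrsim h\langle F(i)\rangle$. There are boundedly many such vertices for each $i$. Hence $\mathcal R(J)\lesssim mQ$. ∎

### 4.3. Main results

**Theorem 4.1.** *Let the mesh be uniform, and let $\rho\ge2$, $\widetilde C\ge C_0$ and $h\le h_0$. Let $\Psi=\Psi(h,\gamma)$ be given by (1.4).*

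*(i) For every $\Gamma\in\mathcal G$, the functions $y=S(f,g)$ and $y^h=S_h(f,g)$ satisfy*
$$\|y-y^h\|_0+\Psi^{1/2}\|y-y^h\|_E\lesssim\Psi\,(\|f\|_0+\|g\|_{1/2,\Gamma}).$$

*(ii) For every $\Gamma\in\mathcal G$,*
$$\|S-S_h\|\gtrsim\min\{\gamma^{1/2}h^2,h^{3/2}\}+\min\{\gamma h^3,h\}.$$
*In particular, $\|S-S_h\|\simeq\Psi$ whenever $\gamma\notin(h^{-4/3},h^{-5/3})$.*

*(iii) For all $\gamma$,*
$$\sup_{\Gamma\in\mathcal G}\|S-S_h\|\simeq\Psi .$$

*(iv) For every $\Gamma\in\mathcal G$ there is a smooth $f\neq0$, independent of $h$, $\rho$ and $\widetilde C$, such that*
$$\|Sf-S_hf\|_0\simeq\min\{\gamma h^3,h\}\,\|f\|_0\qquad\text{whenever }\gamma\ge h^{-5/3}.$$

*Proof.* Part (i) follows from Lemmas 4.5 and 3.2(a).

For (ii), first take a subarc of the arc in Lemma 4.9(b) with length $\ell=\min\{A_1\gamma^{1/2}h,\,ch^{1/2}\}$. The right-hand side of (4.3) is then at least a constant times
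$$\min\{h\ell,\gamma h^3/\ell\}\gtrsim\min\{\gamma^{1/2}h^2,h^{3/2}\}.$$
Next take a fixed arc of length $\ell\simeq1$, $\ell\le\ell_0$, with slope in $[1/4,1/2]$. It is regular by Lemma 4.9(a), and (4.3) gives
$$\mathcal A(Sf)^2\gtrsim\min\{h,\gamma h^3\}.\tag{4.7}$$
Lemma 3.2(c) turns these two estimates into (ii).

For (iii) it remains to treat $h^{-4/3}\le\gamma\le h^{-5/3}$. The number $m=\gamma^{1/2}h^{1/6}$ then lies in $[Q^{3/2},Q^2]$. For the curve of Lemma 4.10, (4.3) gives
$$\mathcal A(Sf)^2\gtrsim\min\Big\{mh^2,\frac{\gamma h^2}{mQ}\Big\}=\gamma^{1/2}h^{13/6}.$$
Apply Lemma 3.2(c) again.

For (iv), the function $f$ in (4.7) depends only on $\Gamma$ and the fixed arc. When $\gamma\ge h^{-5/3}$, the right-hand side of (4.7) is at least $h^{4/3}$, which dominates $h^2$. The claim follows from Lemma 3.2(b) and part (i). ∎

**Theorem 4.2.** *Let the mesh be quasi-uniform, and let $\Gamma\in\mathcal G$, $\rho\ge2$, $\widetilde C\ge C_0$ and $h\le h_0$. Then Theorem 4.1(i) holds with $\Psi$ replaced by $\min\{\gamma^{1/2}h^2,h\}$. If every vertex has distance at least $c_0h$ from $\Gamma$, then*
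$$\|S-S_h\|\simeq\min\{\gamma^{1/2}h^2,h\},$$
*where the constants and $h_0$ also depend on $c_0>0$.*

*Proof.* The upper bound follows from Lemmas 4.5 and 3.2(a).

For the lower bound, let $x\in\Gamma\cap\overline T$. Since $|I_hd(x)|\lesssim h^2$, the function $d$ takes both signs at the vertices of $T$. These values have moduli between $c_0h$ and $2h$. The zero set of $I_hd$ in $T$ is therefore a segment whose midpoint has all barycentric coordinates $\gtrsim1$.

This midpoint is within $O(h^2)$ of $\Gamma$. Its projection is thus central for a suitable $c_*$, and it lies within arc distance $3h$ of $x$. So every arc $J$ is regular, and $\mathcal R(J)\lesssim\ell/h$ if $J$ has length $\ell\ge h$. Apply Lemma 4.8 with $\ell=\min\{A_1\gamma^{1/2}h,\ell_0\}$, and then Lemma 3.2(c). ∎

**Remark 4.1.** A mesh as in the second part of Theorem 4.2 is obtained from a uniform mesh by moving the vertices nearest to $\Gamma$ away from it by a small multiple of $h$. This removes all small cuts. Yet for $\gamma=h^{-4/3}$ it raises $\|S-S_h\|$ from order $h^{3/2}$ to order $h^{4/3}$, for every $\Gamma\in\mathcal G$.

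**Remark 4.2.** For $h^{-4/3}<\gamma<h^{-5/3}$, we determine the worst case over $\mathcal G$, and the extremal curve depends on $h$ and $\gamma$. We do not determine the order for a prescribed curve, such as a circle, in this range. For any such curve, the bounds in Theorem 4.1(i) and (ii) differ by a factor of order at most $h^{-1/12}$.

## 5. Discretization of the optimal control problem

### 5.1. Discrete optimality conditions

In the variational discretization [14, 18], the state equation is replaced by (3.1) and the set $U_{ad}$ is left unchanged. The unique discrete solution $(y_h,p_h,u_h)\in V_h\times V_h\times U_{ad}$ is characterized by
$$y_h=S_h(f+u_h,g),\qquad p_h=S_h(y_h-y_d),\qquad(p_h+\nu u_h,v-u_h)\ge0\quad\forall v\in U_{ad}.\tag{5.1}$$
For data $D=(f,g,y_d)$, put $\|D\|=\|f\|_0+\|g\|_{1/2,\Gamma}+\|y_d\|_0$. The worst relative error of the control is
$$\mathcal E_h(\Gamma):=\sup_{D\ne0}\frac{\|u-u_h\|_0}{\|D\|}.$$

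### 5.2. Error estimates

**Theorem 5.1.** *Let the assumptions of Theorem 4.1 hold. Fix $\nu>0$ and constant bounds $u_0<0<u_1$, possibly infinite. Then, for every $\Gamma\in\mathcal G$,*
$$\|u-u_h\|_0+\|y-y_h\|_0+\|p-p_h\|_0\lesssim\Psi\|D\|,\tag{5.2}$$
$$\|y-y_h\|_E+\|p-p_h\|_E\lesssim\Psi^{1/2}\|D\|.\tag{5.3}$$
*Moreover, $\sup_{\Gamma\in\mathcal G}\mathcal E_h(\Gamma)\simeq\Psi$. If $\gamma\notin(h^{-4/3},h^{-5/3})$, then $\mathcal E_h(\Gamma)\simeq\Psi$ for every $\Gamma\in\mathcal G$.*

*Proof.* For the upper bounds we follow [18, Theorem 4.1] and keep track of the constants. Put $y^h=S_h(f+u,g)$ and $p^h=S_h(y-y_d)$. Then
$$y_h-y^h=S_h(u_h-u),\qquad p_h-p^h=S_h(y_h-y).\tag{5.4}$$
Add the variational inequalities in (2.1) and (5.1), and use the symmetry of $S_h$. This gives
$$\nu\|u-u_h\|_0^2\le(u_h-u,p-p^h)-(y_h-y^h,y_h-y).$$
By Young's inequality,
$$\nu\|u-u_h\|_0^2+\|y-y_h\|_0^2\le\nu^{-1}\|p-p^h\|_0^2+\|y-y^h\|_0^2 .$$
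Comparison with the admissible control $0$ shows that $\|u\|_0+\|y-y_d\|_0\lesssim\|D\|$. Theorem 4.1(i) therefore bounds the right-hand side by $C\Psi^2\|D\|^2$.

That theorem also gives $\|S_h\|\lesssim1$. By (3.2), $\|S_h\phi\|_E^2\le2(\phi,S_h\phi)\lesssim\|\phi\|_0^2$. Now (5.2) and (5.3) follow from (5.4) and Theorem 4.1(i).

For the lower bounds, let $0\ne\zeta\in L^2(\Omega)$ and choose
$$f=\nu^{-1}S\zeta,\qquad g=0,\qquad y_d=-\zeta .$$
Then $\|D\|\simeq\|\zeta\|_0$. Without control constraints, the solution is $y=0$, $p=S\zeta$, $u=-f$. The unconstrained discrete solution satisfies
$$y_h=S_h(u_h-u),\qquad-\nu u_h=S_h(y_h+\zeta).$$
Consequently,
$$(\nu+S_h^2)(u_h-u)=(S-S_h)\zeta .$$
It follows that $\|u-u_h\|_0\gtrsim\|(S-S_h)\zeta\|_0$.

Both $u$ and $u_h$ are bounded functions that depend linearly on $\zeta$. After multiplying $\zeta$ by a small positive number, both are admissible, and hence they solve the constrained problems. This scaling does not change the relative error. Thus $\mathcal E_h(\Gamma)\gtrsim\|S-S_h\|$, and Theorem 4.1(ii) and (iii) complete the proof. ∎

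## 6. Conclusion

For planar convex interfaces whose curvature lies between two positive constants, and for contrast at least $2$, the worst-case $L^2$ error of the linear Nitsche-XFEM on uniform meshes follows the five-part law (1.4). The variationally discretized control obeys the same law. The law includes a range in which the error has order $h^{3/2}$ regardless of the penalty, and a range of third order convergence that is attained by fixed smooth data. Vertices close to the interface reduce the worst-case error, and moving them away can increase it.

Our analysis assumes exact integration. The experiment in [18] that prompted the question concerns a single data set and uses a polygonal interface, so we do not claim to predict its numbers. Polygonal approximation of the interface, three dimensions, and the order for a prescribed curve in the third range are not settled here.
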